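\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\M}{\mathrm{M}}
\newcommand{\sa}{\mathrm{sa}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\db}{\bar{\partial}}
\newcommand{\n}[1]{\left\lVert#1\right\rVert}

\begin{document}
\begin{center}
{\Large\textbf{The yes/no L\"uders rule and hockey-stick distances}}\\[2mm]
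{\small Claude. Autonomous unpublished manuscript}
\end{center}

\begin{abstract}
\noindent We determine which quantum distances yield the weak L\"uders rule for yes/no measurements. We consider distances on density matrices of all dimensions that are monotone under channels, have the direct sum property, and are finite on the pairs $0<\psi<2\omega$. For such a distance, the L\"uders state is a closest block diagonal state to every invertible prior, for every yes/no measurement, if and only if on those pairs the distance is a mixture of hockey-stick divergences with a reflection symmetric weight. The uniform weight gives Umegaki's relative entropy, and the central point mass gives the trace distance. Three outcomes, or the yes/no quantum Jeffrey's rule, allow only uniform weights. The proof rests on a uniqueness theorem for unitarily invariant solutions of John's ultrahyperbolic equations. The same theorem shows that a monotone distance with the direct sum property, finite on invertible states, is a Hirche--Tomamichel divergence on these states if and only if its mixed Hessian is symmetric.
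\end{abstract}

\section{Introduction}

In probability theory the derivation of an updating rule from a minimum distance principle depends little on the distance. Diaconis and Zabell \cite{DZ} obtained Jeffrey's rule from every Csisz\'ar--Morimoto $f$-distance with strictly convex $f$. In quantum theory, Kostecki \cite{K} obtained the weak L\"uders rule by minimising one particular distance,
\begin{equation}
D_0(\omega,\psi)=\tr\psi(\log\psi-\log\omega),
\end{equation}
over the block diagonal states $\omega$. His argument has two stages. The first treats a single projection $P$, that is, a yes/no measurement. With $P^\perp:=\II-P$, it identifies
\begin{equation}
E_P\psi:=P\psi P+P^\perp\psi P^\perp
\end{equation}
as the minimiser over the set $\Q_P$ of states commuting with $P$. The second stage passes to more outcomes by iteration, using a pythagorean identity called the triangle equality. We ask how much of $D_0$ is needed in the first stage: \emph{for which distances is $E_P\psi$ always a point of $\Q_P$ closest to $\psi$?}

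We answer this for the distances on density matrices of all dimensions that are monotone under channels, have the direct sum property, and are finite whenever $0<\psi<2\omega$. We call them admissible. No smoothness and no particular formula is assumed. For states $\omega,\psi$ and $t\in[0,1)$, put
\begin{equation}\label{kt}
k_t(\omega,\psi):=\frac12\n{\frac{\psi}{1+t}-\omega}_1+\frac12\n{\frac{\psi}{1-t}-\omega}_1-\frac{t}{1-t^2}.
\end{equation}
The main result (Theorem \ref{main}) is that an admissible $D$ has $E_P\psi$ as a minimiser over $\Q_P$, for all $P$ and all invertible $\psi$, if and only if there is a positive Radon measure $\nu$ on $[0,1)$ with
\begin{equation}\label{answer}
D(\omega,\psi)=\int_{[0,1)}k_t(\omega,\psi)\,\nu(\dd t)\qquad\text{whenever }0<\psi<2\omega.
\end{equation}
The minimiser is unique for all such $P$ and $\psi$ exactly when $\nu$ has full support. Lebesgue measure gives $D_0$, and the point mass at $0$ gives $\n{\psi-\omega}_1$. The range $0<\psi<2\omega$ contains all the pairs $(E_P\psi,\psi)$ in question, and the L\"uders property imposes no further condition outside it.

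The substance of the theorem is necessity. We show that the L\"uders property forces $D$ to satisfy John's ultrahyperbolic equations, which say that its mixed Hessian is symmetric. In Section \ref{sec.john} we prove that a unitarily invariant convex solution of these equations is determined by its values on commuting pairs. This has a second consequence (Theorem \ref{HT}). Among monotone distances with the direct sum property that are finite on invertible states, symmetry of the mixed Hessian characterises, on those states, the $f$-divergences of Hirche and Tomamichel.

In Section \ref{sec.special} we single out the two familiar members of the family \eqref{answer}. If an admissible distance yields L\"uders' rule for three outcomes, or quantum Jeffrey's rule for two, then $\nu$ is a multiple of Lebesgue measure. If a distance of the form \eqref{answer} is symmetric, then $\nu$ is concentrated at $0$.

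\medskip\noindent\textbf{History of the problem.}
Earlier work fixes a distance and computes its minimiser. Herbut \cite{Herbut} used the Hilbert--Schmidt norm, which is not monotone. The distance $D_0$ was treated for rank one projections in \cite{Modi}, and in general in \cite{K,HKK}. For the trace norm, the diagonal part of a state is a closest diagonal state in dimension two, but need not be in dimension three \cite{RPL}. We know of no earlier classification for yes/no measurements. The characterisations of relative entropy in \cite{Petz,WGE} assume an exact decomposition under conditional expectations, or additivity and superadditivity under tensor products, and so exclude the other members of \eqref{answer}. A classical exception of a similar flavour occurs in \cite{Jiao}, where the sample space has two points. Here the dimension is arbitrary and only the measurement is binary.

Frenkel \cite{Frenkel} expressed $D_0$ as an integral of the hockey-stick divergences $\tr(\psi-\gamma\omega)_+$. Hirche and Tomamichel \cite{HT} used such integrals to define quantum $f$-divergences; see also \cite{LHC,HMT}. The closest earlier characterisation is due to Gour \cite{Gour}. He shows that a suitably continuous classical divergence has a unique quantum extension that respects the pointwise order of hockey-stick curves. Dependence on the hockey-stick curve alone is part of his hypothesis, while in Theorems \ref{HT} and \ref{main} it is part of the conclusion.

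Some ingredients of the proofs have well known sources. The equations are those of John \cite{John}, and their study by complex analysis in an auxiliary variable belongs to twistor theory (see e.g. \cite{Woodhouse}). Eigenvalues of matrix pencils underlie the trace formulas of \cite{Stahl,Frenkel,Heinavaara}. The first order condition for a loss that is minimised by the mean is a standard tool for Bregman divergences \cite{BGW}.

\section{Quantum distances with the direct sum property}

Unless stated otherwise, a state is a density matrix in some $\M_n:=\M_n(\CC)$, and a channel is a completely positive trace preserving map. The inequality $A<B$ means that $B-A$ is positive definite. All measures are positive. As in \cite{K}, the minimisation is always over the first argument of $D(\omega,\psi)$. Unlike \cite{K}, we do not require a distance to separate points.

\subsection{Admissible distances}

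For $R\in\{2,\infty\}$ consider the open convex cones
\begin{equation}
\Omega_n^R:=\{(\omega,\psi)\in\M_n^\sa\times\M_n^\sa\mid\omega>0,\ \operatorname{spec}(\omega^{-1/2}\psi\omega^{-1/2})\subseteq(0,R)\}.
\end{equation}
We write $\Omega_n:=\Omega^2_n=\{0<\psi<2\omega\}$, and drop the index $n$ for the union over all dimensions.

\begin{definition}
A $[0,\infty]$-valued function $D$ on pairs of states of the same (arbitrary) dimension is an \textbf{admissible distance} if
\begin{itemize}
\item[(D1)] $D(\psi,\psi)=0$, and $D(\Lambda\omega,\Lambda\psi)\leq D(\omega,\psi)$ for every channel $\Lambda$;
\item[(D2)] $D(\lambda\omega\oplus(1-\lambda)\omega',\lambda\psi\oplus(1-\lambda)\psi')=\lambda D(\omega,\psi)+(1-\lambda)D(\omega',\psi')$ for $0<\lambda<1$;
\item[(D3)] $D$ is finite on the pairs of states in $\Omega$.
\end{itemize}
\end{definition}

Examples are Umegaki's distance with either order of arguments, the trace distance, the squared Bures distance, and the standard and maximal quantum $f$-divergences with operator convex $f$ and $f(1)=0$. Adding the two diagonal blocks is a channel, so (D1) and (D2) imply that $D$ is jointly convex.

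\subsection{Hockey-stick distances}

For hermitian $\omega,\psi$ put
\begin{equation}
h_\gamma(\omega,\psi):=
\begin{cases}
\tr(\omega-\psi/\gamma)_+&0<\gamma<1,\\
\frac12\n{\psi-\omega}_1&\gamma=1,\\
\tr(\psi/\gamma-\omega)_+&\gamma>1.
\end{cases}
\end{equation}
In each case $h_\gamma$ differs from $\frac12\n{\psi/\gamma-\omega}_1$ by a constant multiple of $\tr(\psi/\gamma-\omega)$. For a Radon measure $\mu$ on $(0,R)$ let
\begin{equation}
H_\mu:=\int h_\gamma\,\mu(\dd\gamma).
\end{equation}
On $\Omega^R_n$ the integrand vanishes unless $\gamma$ lies in the convex hull of $1$ and the spectrum of $\omega^{-1/2}\psi\omega^{-1/2}$. Hence $H_\mu$ is finite there. It is also convex and unitarily invariant, and its restriction to states is admissible. On diagonal pairs,
\begin{equation}\label{generator}
H_\mu(\omega,\psi)=\sum_i\omega_if_\mu(\psi_i/\omega_i),\qquad f_\mu(r):=H_\mu(1,r),\qquad rf_\mu''=\mu,
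\end{equation}
where the derivative is distributional. On states, $H_\mu$ is the Hirche--Tomamichel divergence \cite{HT} generated by $f_\mu$.

On states we have $k_t=h_{1+t}+h_{1-t}$. Therefore, for a Radon measure $\nu$ on $[0,1)$,
\begin{equation}\label{Knu}
K_\nu:=\int k_t\,\nu(\dd t)=H_\mu,
\end{equation}
where $\mu$ is the sum of the images of $\nu$ under $t\mapsto1+t$ and $t\mapsto1-t$. This is a bijection between such $\nu$ and the Radon measures $\mu$ on $(0,2)$ that are invariant under $\gamma\mapsto2-\gamma$.

\begin{remark}\label{twopoint}
Let $\varphi$ be a function on an open interval $I$ with $1\in I\subseteq(0,\infty)$ and $\varphi(1)=0$. Suppose that $\sum_i\omega_i\varphi(\psi_i/\omega_i)=0$ for all probability vectors $\omega,\psi$ on two points with ratios $\psi_i/\omega_i\in I$. Then $\varphi(r)/(r-1)=\varphi(r')/(r'-1)$ for $r<1<r'$, so $\varphi$ is a multiple of $r-1$. In particular, $\mu$ is determined by the values of $H_\mu$ on pairs of states in $\Omega^R$.
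\end{remark}

\subsection{Removing the normalisation}

\begin{lemma}\label{extension}
Let $R\in\{2,\infty\}$, and let $D$ satisfy \textup{(D1)} and \textup{(D2)} and be finite on the pairs of states in $\Omega^R$. Then its restriction to these pairs extends to a function $L:\Omega^R\to\RR$ that is positively homogeneous, additive under direct sums, unitarily invariant, and convex on each $\Omega^R_n$. One can choose $L$ so that $L=H_\mu$ on commuting pairs, for a Radon measure $\mu$ on $(0,R)$.
\end{lemma}

\begin{proof}
Call $x=(\omega,\psi)\in\Omega^R$ balanced if $\tr\omega=\tr\psi$, and in this case put $L(x):=\tr(\omega)D(x/\tr\omega)$. On balanced pairs $L$ is homogeneous, additive, and monotone under channels. Let $e_\pm:=(1,1\pm\frac12)\in\Omega^R_1$ and $\kappa:=\frac12L(e_+\oplus e_-)$. For arbitrary $x\in\Omega^R$ choose $a,b>0$ that make $x\oplus ae_+\oplus be_-$ balanced, and define
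\begin{equation}
L(x):=L(x\oplus ae_+\oplus be_-)-(a+b)\kappa.
\end{equation}
The blocks $(a+a')e_\pm$ and $ae_\pm\oplus a'e_\pm$ can be turned into each other by channels. So increasing both $a$ and $b$ by $c$ increases the first term by $2c\kappa$, and the definition does not depend on the choice. The same observation gives additivity. Taking $a=b$ shows that the two definitions agree on balanced pairs. Homogeneity and unitary invariance are clear. The channel that adds two blocks gives $L(x+y)\leq L(x\oplus y)=L(x)+L(y)$, hence convexity.

The function $f(r):=L(1,r)$ is convex, $f(1)=0$, and $L=\sum_i\omega_if(\psi_i/\omega_i)$ on diagonal pairs. Put $\mu:=rf''$. By \eqref{generator}, $f-f_\mu=c(r-1)$ for a constant $c$. Subtracting $c\tr(\psi-\omega)$ from $L$ gives the last claim and preserves the others.
\end{proof}

We will use two standard facts on finite convex functions on open convex sets \cite[Theorems 10.4, 24.5, 25.5]{Rock}. Such a function is locally Lipschitz and differentiable almost everywhere. If differentiable convex functions converge pointwise to it, then their gradients converge to its gradient at each point where the latter exists.

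\section{Unitarily invariant solutions of John's equations}\label{sec.john}

\begin{definition}
Let $V$ be a finite dimensional real affine space, and let $\partial^1_Y$ and $\partial^2_Y$ denote the derivatives in the direction $Y$ in the two factors of $V\times V$. A continuous real function $F$ on an open subset of $V\times V$ is \textbf{reciprocal} if it satisfies \textbf{John's equations}
\begin{equation}\label{john}
\partial^1_Y\partial^2_ZF=\partial^1_Z\partial^2_YF\qquad\text{for all directions }Y,Z
\end{equation}
in the sense of distributions.
\end{definition}

The function $h_\gamma$ depends only on $\psi-\gamma\omega$, so $\partial^1_Yh_\gamma=-\gamma\partial^2_Yh_\gamma$. Hence $h_\gamma$ is reciprocal, and so is $H_\mu$ on $\Omega^R_n$. If $\dim V=1$, then every continuous function is reciprocal.

\begin{lemma}\label{pullback}
If $F$ is reciprocal and $\iota_1,\iota_2:V'\to V$ are affine maps with the same linear part, then $F\circ(\iota_1\times\iota_2)$ is reciprocal on its domain.
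\end{lemma}

\begin{proof}
For smooth $F$ this is the chain rule. In general, the mollifications of $F$ are smooth and reciprocal and converge to $F$ locally uniformly. Such limits preserve \eqref{john}.
\end{proof}

Let now $\mathcal O\subseteq\M_n^\sa\times\M_n^\sa$ be open, convex, and invariant under simultaneous unitary conjugation. Products and commutators of a matrix with a pair of matrices, as well as $E_P$, act componentwise. The map $E_P$ is the average of the identity and the conjugation by $2P-\II$, so it preserves $\mathcal O$. The differentials $\dd F$ and $\dd^2F$ of a smooth function on $\mathcal O$ are extended complex multilinearly to $\M_n\times\M_n$. We write $\db:=\partial/\partial\bar z$, and $\dd^2z$ for the area measure on $\CC$.

Fix $p=(A,B)\in\mathcal O$ such that $B$ has simple spectrum. The discriminant of the characteristic polynomial of $A-zB$ is a nonzero polynomial in $z$. Let $\Sigma\subseteq\CC$ be its finite zero set. Locally on $\CC\setminus\Sigma$, the matrix $A-zB$ has $n$ holomorphic eigenvectors $v_j(z)$ with distinct eigenvalues. Let $P_j(z)$ be the \emph{orthogonal} projection onto $\CC v_j(z)$, and put
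\begin{equation}
C_j:=P_j^\perp BP_j,\qquad N_j:=\db P_j,\qquad T_j:=[N_j,C_j].
\end{equation}
Sums over $j$ do not depend on the local labelling. As $z\to\infty$, the $P_j(z)$ tend to the spectral projections $P_j(\infty)$ of $B$.

The next identity expresses the value of $F$ at $p$ through its behaviour on the pairs obtained from $p$ by rank one yes/no measurements.

\begin{proposition}\label{identity}
Each $T_j$ commutes with $P_j$, and $\sum_j\n{T_j}$ is integrable over $\CC$. If $F$ is smooth, unitarily invariant, and reciprocal on $\mathcal O$, then
\begin{equation}\label{area}
\sum_{j=1}^n\left(F(p)-F(E_{P_j(\infty)}p)\right)
=-\frac1\pi\operatorname{Re}\int_\CC\sum_{j=1}^n\dd F(E_{P_j(z)}p)\big[(T_j(z),0)\big]\,\dd^2z.
\end{equation}
\end{proposition}

\begin{proof}
We omit the index $j$ when working with one branch.

\emph{Step 1: integrability.} Differentiating $P=vv^*/\n v^2$ gives $N=v(v')^*P^\perp/\n v^2$. Hence
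\begin{equation}\label{Nblock}
N=PNP^\perp,\qquad\n N\leq\n{v'}/\n v,
\end{equation}
and $T=NC-CN$ commutes with $P$. The eigenvector equation $P^\perp(A-zB)P=0$ reads
\begin{equation}\label{eigen}
P^\perp AP=zC.
\end{equation}
So $\n C\leq\min\{\n B,\n A/|z|\}$.

Near $z_0\in\Sigma$ each eigenvalue $\lambda$ is holomorphic in $\zeta=(z-z_0)^{1/m}$ for some integer $m\geq1$. A nonzero column of the adjugate of $A-zB-\lambda\II$, divided by a power of $\zeta$, is an eigenvector that is holomorphic in $\zeta$ and nonzero at $\zeta=0$. Thus $\n N=O(|z-z_0|^{1/m-1})$. Near infinity, $v$ can be chosen as a nonvanishing holomorphic function of $1/z$, so $\n N=O(|z|^{-2})$ and $\n T=O(|z|^{-3})$. This proves the first two claims.

\emph{Step 2: a $\db$-equation.} For $M\in\M_n$ write $\widehat M:=(M,0)$ and $M^z:=(zM,M)$. John's equations and the symmetry of $\dd^2F$ give
\begin{equation}\label{johnz}
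\dd^2F[M_1^z,\widehat M_2]=\dd^2F[M_2^z,\widehat M_1].
\end{equation}
Unitary invariance gives $\dd F(q)\big[[M,q]\big]=0$ for antihermitian $M$, hence for all $M\in\M_n$. Differentiating in $q$, we get
\begin{equation}\label{inv}
\dd^2F(q)\big[[M,q],\eta\big]+\dd F(q)\big[[M,\eta]\big]=0\qquad\text{for all }M\in\M_n,\ \eta\in\M_n\times\M_n.
\end{equation}
For $s\in[0,1]$ put
\begin{equation}
p_s:=E_Pp+s(P^\perp pP+PpP^\perp)=sp+(1-s)E_Pp\in\mathcal O,\qquad u(s):=\dd F(p_s)[\widehat T].
\end{equation}
By \eqref{eigen}, $P^\perp pP=C^z$. We claim that
\begin{equation}\label{dbar}
\db\left(\dd F(p_s)[\widehat C]\right)=\frac12\frac{\dd}{\dd s}\left((1-s^2)u(s)\right).
\end{equation}

Consider the derivation $\nabla:=\db+[N,\cdot\,]$. By \eqref{Nblock}, $\nabla P=N+NP-PN=0$, and $\nabla p=[N,p]$ because $p$ is constant. Taking the four blocks of $[N,p]$ gives
\begin{gather}
\nabla(PpP)=(NC)^z,\qquad\nabla(P^\perp pP^\perp)=-(CN)^z,\qquad\nabla(P^\perp pP)=0,\\
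\nabla(PpP^\perp)=[N,E_Pp]=:\xi.
\end{gather}
It follows that $\nabla C=0$ and $\nabla p_s=T^z+s\xi$. Also, $[N,p_s]=\xi+sT^z$. From now on all Hessians are evaluated at $p_s$. The chain rule, added to \eqref{inv} with $M=N$ and $\eta=\widehat C$, yields
\begin{equation}\label{chain}
\db\left(\dd F(p_s)[\widehat C]\right)=\dd^2F[\nabla p_s,\widehat C]+\dd F(p_s)[\nabla\widehat C]=\dd^2F[T^z,\widehat C]+s\,\dd^2F[\xi,\widehat C].
\end{equation}

To compute the first term, apply \eqref{inv} with $M=P$ and $\eta=\widehat T$. Since $[P,T]=0$ and $[P,p_s]=s(PpP^\perp-P^\perp pP)$, we get $\dd^2F[PpP^\perp,\widehat T]=\dd^2F[P^\perp pP,\widehat T]$ for $s>0$, and by continuity for $s=0$. The sum of these two equal numbers is $u'(s)$. Hence, by \eqref{johnz},
\begin{equation}
\dd^2F[T^z,\widehat C]=\dd^2F[C^z,\widehat T]=\tfrac12u'(s).
\end{equation}
To compute the second term, apply \eqref{inv} with $M=N$ and $\eta=\widehat C$ once more:
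\begin{equation}
\dd^2F[\xi,\widehat C]=-s\,\dd^2F[T^z,\widehat C]-\dd F(p_s)[\widehat T]=-\tfrac s2u'(s)-u(s).
\end{equation}
So \eqref{chain} equals $\frac12(1-s^2)u'(s)-su(s)$, which is \eqref{dbar}.

\emph{Step 3: Stokes' theorem.} Define
\begin{equation}
\Theta(z):=\sum_{j=1}^n\int_0^1\dd F\big(sp+(1-s)E_{P_j(z)}p\big)[\widehat C_j(z)]\,\dd s.
\end{equation}
This function is single valued and smooth on $\CC\setminus\Sigma$. It is bounded, because $\dd F$ is evaluated only on the convex hull of the unitary orbit of $p$, which is compact in $\mathcal O$. Integrating \eqref{dbar} over $s$ gives
\begin{equation}\label{dTheta}
\db\Theta=-\frac12\sum_j\dd F(E_{P_j}p)[\widehat T_j].
\end{equation}
By \eqref{eigen}, $zC_j(z)\to P_j(\infty)^\perp AP_j(\infty)$, so $\theta:=\lim_{z\to\infty}z\Theta(z)$ exists. For $P=P_j(\infty)$ we have $P^\perp BP=0$, and therefore
\begin{equation}
2\operatorname{Re}\dd F(p_s)\big[(P^\perp AP,0)\big]=\dd F(p_s)\big[P^\perp pP+PpP^\perp\big]=\frac{\dd}{\dd s}F(p_s).
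\end{equation}
Thus $2\operatorname{Re}\theta$ is the left hand side of \eqref{area}. Apply Stokes' theorem to $\Theta\,\dd z$ on a large disc with small discs around the points of $\Sigma$ removed. The small circles contribute nothing in the limit, since $\Theta$ is bounded. We obtain $2\pi\mathrm i\,\theta=2\mathrm i\int_\CC\db\Theta\,\dd^2z$, which together with \eqref{dTheta} proves \eqref{area}.
\end{proof}

\begin{theorem}\label{uniqueness}
Let $\mathcal O\subseteq\M_n^\sa\times\M_n^\sa$ be open, convex, and unitarily invariant. Let $F_1,F_2:\mathcal O\to\RR$ be convex, unitarily invariant, and reciprocal. If $F_1=F_2$ on the commuting pairs in $\mathcal O$, then $F_1=F_2$ on $\mathcal O$.
\end{theorem}

\begin{proof}
We use induction on $n$. For $n=1$ all pairs commute. Let $n\geq2$ and $F:=F_1-F_2$. Let $P_0$ be the projection onto the first basis vector, and $W$ the space of hermitian pairs commuting with $P_0$. For fixed $a,b\in\RR$, the functions $(A',B')\mapsto F_i(a\oplus A',b\oplus B')$ satisfy the assumptions in dimension $n-1$, by Lemma \ref{pullback}. Hence $F=0$ on $W\cap\mathcal O$. By invariance,
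\begin{equation}\label{reducible}
F(E_Pp)=0\qquad\text{for all }p\in\mathcal O\text{ and all rank one projections }P.
\end{equation}

Let $F_i^\varepsilon$ be the convolution of $F_i$ with a smooth probability density that is radial in the Hilbert--Schmidt norm and supported in the ball of radius $\varepsilon$. It is defined on the open, convex, invariant set of points whose closed $\varepsilon$-ball lies in $\mathcal O$. There it is smooth, convex, invariant, and reciprocal. Put $F^\varepsilon:=F_1^\varepsilon-F_2^\varepsilon$.

The functions $F_1$ and $F_2$ have the same convex restriction to $W\cap\mathcal O$. Let $W_0$ be the set where this restriction is not differentiable. It is a Borel null set in $W$, invariant under the unitaries commuting with $P_0$. Convergence of gradients, applied within $W$, gives
\begin{equation}\label{tangential}
\lim_{\varepsilon\to0}\dd F^\varepsilon(q)[\eta]=0\qquad\text{for }q\in(W\cap\mathcal O)\setminus W_0,\ \eta\in W+\mathrm iW.
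\end{equation}
Call a rank one projection $P=UP_0U^*$, with $U$ unitary, exceptional for $p$ if $U^*(E_Pp)U\in W_0$. This does not depend on the choice of $U$.

We claim that, for almost every $(p,z)$, none of the $P_j(z)$ is exceptional for $p$. Fix $z\notin\RR$. The map $(A,B)\mapsto A-zB$ is a real linear isomorphism onto $\M_n$. It commutes with unitary conjugations and with $E_{P_0}$, and it maps $W_0$ onto a null subset $W_0'$ of the block diagonal matrices. Put $\mathcal T:=\{M\in\M_n\mid P_0^\perp MP_0=0\}$. Cover the manifold of rank one projections by finitely many charts, on each of which $P=U(P)P_0U(P)^*$ for a smooth unitary valued map $U$. If the projection onto some eigenvector of $A-zB$ is exceptional, then $A-zB$ lies in the image of the null set $\{(P,M)\mid E_{P_0}M\in W_0'\}$ under one of the smooth maps
\begin{equation}
(P,M)\mapsto U(P)MU(P)^*,\qquad M\in\mathcal T.
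\end{equation}
The domain has real dimension $2(n-1)+2(n^2-n+1)=2n^2$, the same as $\M_n$, so these images are null. The $P_j$ are locally smooth in $(p,z)$ wherever the spectrum of $A-zB$ is simple, so the set of $(p,z)$ in question is measurable. Fubini's theorem proves the claim.

Thus, for almost every $p=(A,B)\in\mathcal O$, the spectrum of $B$ is simple and, for almost every $z$, no $P_j(z)$ is exceptional. Fix such $p$ and apply \eqref{area} to $F^\varepsilon$. The differentials $\dd F^\varepsilon$ are bounded on the convex hull of the orbit of $p$, uniformly for small $\varepsilon$, because $F$ is locally Lipschitz. Since $T_j$ commutes with $P_j$, invariance and \eqref{tangential} show that the integrand tends to zero almost everywhere. It is dominated by a multiple of $\sum_j\n{T_j}$, so the right hand side tends to $0$. By \eqref{reducible}, the left hand side tends to $nF(p)$. Hence $F=0$ almost everywhere, and by continuity everywhere.
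\end{proof}

\begin{theorem}\label{HT}
Let $D$ satisfy \textup{(D1)} and \textup{(D2)} and be finite on pairs of invertible states. Then $D$ is reciprocal on these pairs, in every dimension, if and only if it coincides on them with $H_\mu$ for a Radon measure $\mu$ on $(0,\infty)$.
\end{theorem}

\begin{proof}
The restriction of $H_\mu$ to states is reciprocal by Lemma \ref{pullback}. Conversely, let $D$ be reciprocal, and take $L$ and $\mu$ from Lemma \ref{extension} with $R=\infty$. For $\omega,\psi>0$ with traces less than $1$,
\begin{equation}
L(\omega,\psi)=D\big(\omega\oplus(1-\tr\omega),\,\psi\oplus(1-\tr\psi)\big)-L(1-\tr\omega,1-\tr\psi).
\end{equation}
Both terms on the right are reciprocal by Lemma \ref{pullback}. By homogeneity, $L$ is reciprocal on all of $\Omega^\infty_n$. Theorem \ref{uniqueness} gives $L=H_\mu$.
\end{proof}

\begin{remark}\label{frenkel}
We have $\partial^1_Y\partial^2_ZD_0=-\int_0^\infty\tr\big(Z(\omega+s)^{-1}Y(\omega+s)^{-1}\big)\dd s$, which is symmetric in $Y$ and $Z$. For $f(r)=r\log r$ the measure $rf''$ is Lebesgue measure. So Theorem \ref{HT} contains Frenkel's formula \cite{Frenkel} for invertible states, $D_0=\int_0^\infty h_\gamma\,\dd\gamma$ (for shorter direct proofs see \cite{LHC,YG}). On pairs of states in $\Omega$ it reads $D_0=\int_0^1k_t\,\dd t$.
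\end{remark}

\section{The yes/no L\"uders rule as an entropic projection}

We begin with sufficiency, which holds for an arbitrary $W^*$-algebra $\mathcal N$. For normal states, define $k_t$ by \eqref{kt} with the norm of the predual, and $K_\nu:=\int k_t\,\nu(\dd t)$. The triangle inequality gives $k_t\geq0$. For a projection $P\in\mathcal N$ put $U:=2P-\II$ and $\psi^U:=\psi(U\cdot U)$. Then $E_P\psi=\frac12(\psi+\psi^U)$, and $\Q_P$ is the set of normal states with $\omega^U=\omega$.

\begin{proposition}\label{sufficiency}
For every normal state $\psi$ and every projection $P$ of a $W^*$-algebra, $E_P\psi$ minimises each $k_t(\cdot,\psi)$, and hence each $K_\nu(\cdot,\psi)$, over $\Q_P$.
\end{proposition}

\begin{proof}
Conjugation by $U$ is an isometry that fixes $\omega\in\Q_P$. Therefore
\begin{equation}
\n{\frac{\psi}{1+t}-\omega}+\n{\frac{\psi}{1-t}-\omega}
=\n{\frac{\psi}{1+t}-\omega}+\n{\omega-\frac{\psi^U}{1-t}}
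\geq\n{\frac{\psi}{1+t}-\frac{\psi^U}{1-t}}.
\end{equation}
Equality holds if $\omega$ lies on the segment joining $\psi/(1+t)$ and $\psi^U/(1-t)$. This is the case for
\[
E_P\psi=\frac{1+t}2\cdot\frac{\psi}{1+t}+\frac{1-t}2\cdot\frac{\psi^U}{1-t}.\qedhere
\]
\end{proof}

We return to matrices. From now on $D$ is admissible, $L$ and $\mu$ are given by Lemma \ref{extension} with $R=2$, and $f:=f_\mu$. Where $L$ is differentiable, define $G\in\M_n^\sa$ by $\partial^1_YL=\tr(GY)$. For $n=1$, at the points where $f$ is differentiable,
\begin{equation}\label{g}
G(1,r)=g(r):=f(r)-rf'(r).
\end{equation}
The distributional derivative of $g$ is $-\mu$.

\begin{definition}
Let $\ell\geq2$. We say that $D$ has \textbf{property $(\mathrm L_\ell)$} if the following holds in every dimension. For every invertible state $\psi$ and all projections $P_1,\ldots,P_\ell$ with sum $\II$ and $\tr(\psi P_j)=1/\ell$, the state $\sum_jP_j\psi P_j$ minimises $D(\cdot,\psi)$ over the states $\omega$ with $[\omega,P_j]=0$ and $\tr(\omega P_j)=1/\ell$ for all $j$.
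\end{definition}

This is a common weakening of the requirements that $D$ yields L\"uders' rule and that it yields quantum Jeffrey's rule, for $\ell$ outcomes.

\begin{lemma}\label{lagrange}
If $D$ has property $(\mathrm L_\ell)$, then there is a constant $c$ such that
\begin{equation}\label{foc}
\sum_{j=1}^\ell G(\bar\psi,\psi_j)=c\II,\qquad\bar\psi:=\frac1\ell\sum_{j=1}^\ell\psi_j,
\end{equation}
whenever all $(\bar\psi,\psi_j)$ are points of $\Omega_n$ at which $L$ is differentiable.
\end{lemma}

\begin{proof}
Assume at first only that $(\bar\psi,\psi_j)\in\Omega_n$. Put $\Psi:=\bigoplus_j\psi_j$, acting on $\CC^n\otimes\CC^\ell$. Let $P_1,\ldots,P_\ell$ be the spectral projections of the cyclic shift of the second factor. The sum $\sum_jP_j\Psi P_j$ is the average of $\Psi$ over cyclic shifts, so it equals $\bar\psi\otimes\II$. If $\tr\omega=\tr\bar\psi$, then $\omega\otimes\II$ commutes with each $P_j$, and $\tr((\omega\otimes\II)P_j)=\tr(\Psi P_j)=\tr(\Psi)/\ell$. We normalise and apply $(\mathrm L_\ell)$. By homogeneity and additivity of $L$, the matrix $\bar\psi$ is a local minimiser of $\omega\mapsto\sum_jL(\omega,\psi_j)$ at fixed trace.

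Now take two families $(\psi_j)$ and $(\psi_j')$ as in the statement, and apply this to $(\psi_j\oplus\psi_j')$. We find that $(\bar\psi,\bar\psi')$ is a local minimiser of
\begin{equation}
(\omega,\omega')\mapsto\sum_jL(\omega,\psi_j)+\sum_jL(\omega',\psi_j')
\end{equation}
at fixed $\tr\omega+\tr\omega'$. Hence \eqref{foc} holds for both families with the same Lagrange multiplier $c$.
\end{proof}

\begin{proposition}\label{necessity}
If $D$ has property $(\mathrm L_2)$, then $\mu$ is invariant under $\gamma\mapsto2-\gamma$, and $L$ is reciprocal on every $\Omega_n$.
\end{proposition}

\begin{proof}
For $n=1$, equation \eqref{foc} says that $g(r)+g(2-r)=c$ for almost every $r\in(0,2)$. Differentiation gives the symmetry of $\mu$.

For general $n$ consider, on the open set $\{(\omega,X)\mid-\omega<X<\omega\}$, the locally Lipschitz functions $L_\pm(\omega,X):=L(\omega,\omega\pm X)$. Denote by $\partial^\omega$ and $\partial^X$ the derivatives in these variables. We have $\tr(G(\omega,\omega\pm X)Y)=(\partial^\omega_Y\mp\partial^X_Y)L_\pm$, so \eqref{foc} becomes
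\begin{equation}
\partial^\omega_Y(L_++L_-)=\partial^X_Y(L_+-L_-)+c\tr Y.
\end{equation}
This holds almost everywhere, and hence in the sense of distributions. Applying $\partial^X_Z$ shows that $\partial^\omega_Y\partial^X_Z(L_++L_-)$ is symmetric in $Y$ and $Z$. Applying $\partial^\omega_Z$ shows the same for $L_+-L_-$. Therefore $\partial^\omega_Y\partial^X_ZL_+$ is symmetric. In the original variables this expression is $\partial^1_Y\partial^2_ZL+\partial^2_Y\partial^2_ZL$. Its second term is symmetric, so $L$ is reciprocal.
\end{proof}

\begin{theorem}\label{main}
For an admissible distance $D$ the following are equivalent.
\begin{enumerate}
\item[(i)] In every dimension, for every invertible state $\psi$ and every projection $P$, the state $E_P\psi$ minimises $D(\cdot,\psi)$ over $\Q_P$.
\item[(ii)] $D$ has property $(\mathrm L_2)$.
\item[(iii)] There is a Radon measure $\nu$ on $[0,1)$ such that $D(\omega,\psi)=K_\nu(\omega,\psi)$ for all states with $0<\psi<2\omega$.
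\end{enumerate}
The measure $\nu$ is unique, and every Radon measure on $[0,1)$ occurs. The minimiser in \textup{(i)} is unique for all $P$ and all invertible $\psi$ if and only if $\supp\nu=[0,1)$.
\end{theorem}

\begin{proof}
Clearly (i) implies (ii). Assume (ii). The functions $L$ and $H_\mu$ are convex and unitarily invariant on $\Omega_n$, and they agree on commuting pairs. Both are reciprocal, $L$ by Proposition \ref{necessity}. Theorem \ref{uniqueness} gives $L=H_\mu$. Since $\mu$ is symmetric, \eqref{Knu} gives (iii). Uniqueness of $\nu$ follows from Remark \ref{twopoint}, and every $\nu$ occurs because $K_\nu$ is admissible.

Assume (iii). Let $\psi$ be invertible and $\rho:=E_P\psi$. Since $2\rho-\psi=U\psi U>0$, we have $(\rho,\psi)\in\Omega$. Given $\omega\in\Q_P$, put $\omega_s:=(1-s)\rho+s\omega\in\Q_P$. For small $s>0$ we have $(\omega_s,\psi)\in\Omega$. Proposition \ref{sufficiency} and convexity of $D$ give
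\begin{equation}\label{localglobal}
D(\rho,\psi)\leq D(\omega_s,\psi)\leq(1-s)D(\rho,\psi)+sD(\omega,\psi).
\end{equation}
As $D(\rho,\psi)$ is finite, (i) follows.

Suppose that $\nu$ has full support and that $\omega$ is also a minimiser. By \eqref{localglobal}, so is $\omega_s$. The function $t\mapsto k_t(\omega_s,\psi)-k_t(\rho,\psi)$ is continuous and nonnegative, and has zero $\nu$-integral, so it vanishes identically. Remark \ref{frenkel} then gives $D_0(\omega_s,\psi)=D_0(\rho,\psi)$. Since $\log\rho$ and $\log\omega_s$ commute with $P$, we also have the triangle equality of \cite{K},
\begin{equation}
D_0(\omega_s,\psi)=D_0(\omega_s,\rho)+D_0(\rho,\psi).
\end{equation}
Hence $\omega_s=\rho$, and so $\omega=\rho$.

Finally, suppose that $\nu$ does not have full support. Then it vanishes near some $t\in(0,1)$, and $f$ is affine near $1+t$ and near $1-t$. On $\CC^2\otimes\CC^2$ take
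\begin{equation}
\psi=\tfrac14\diag(1+t,1-t)\otimes\II,\quad
P=\tfrac12\begin{pmatrix}1&1\\1&1\end{pmatrix}\otimes\II,\quad
\omega_\delta=\tfrac14\II\otimes\diag(1+\delta,1-\delta).
\end{equation}
Then $\omega_\delta\in\Q_P$ and $\omega_0=E_P\psi$. By \eqref{generator}, $D(\omega_\delta,\psi)$ is both affine and even in $\delta$ near $0$. It is therefore constant there, and the minimiser is not unique.
\end{proof}

\begin{remark}
The formula in (iii) cannot be asserted for all pairs. For example, $K_\nu+h_\gamma$ with $\gamma\geq2$ is admissible and satisfies (iii) with the same $\nu$. The range in (iii) has a direct meaning. If $0<\psi<2\omega$, then $(\omega,\psi)$ is the partial trace of the pair $(E_P\Psi,\Psi)$, where $\Psi=\frac12(\psi\oplus(2\omega-\psi))$ and $2P-\II$ exchanges the two summands.
\end{remark}

\section{Three outcomes, quantum Jeffrey's rule, and symmetric distances}\label{sec.special}

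\begin{theorem}\label{three}
Let $D$ be admissible. Suppose that, in every dimension, for every invertible state $\psi$ and every decomposition of $\II$ into at most three projections $P_j$, the state $\sum_jP_j\psi P_j$ minimises $D(\cdot,\psi)$ over the states commuting with all $P_j$. Then $D=\kappa D_0$ on the pairs of states with $0<\psi<2\omega$, for some $\kappa\geq0$.
\end{theorem}

\begin{proof}
Both $(\mathrm L_2)$ and $(\mathrm L_3)$ hold. By Lemma \ref{lagrange}, $g(r_1)+g(r_2)+g(r_3)$ is constant on the triples of differentiability points of $f$ in $(0,2)$ with $r_1+r_2+r_3=3$. Fix $r_3$ and differentiate in $r_1$. We find that $\mu$ is invariant under $r\mapsto3-r_3-r$, on the interval where both points lie in $(0,2)$. Composing with $r\mapsto2-r$, we get invariance, in the same sense, under translation by $r_3-1$. This covers all but countably many translations in $(-1,1)$, so $\mu$ is a multiple of Lebesgue measure. Now apply Theorem \ref{main} and Remark \ref{frenkel}.
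\end{proof}

\begin{definition}
We say that $D$ \textbf{yields the yes/no quantum Jeffrey's rule} if, in every dimension, for every invertible state $\psi$, every projection $P\neq0,\II$, and every $\lambda\in(0,1)$, the state
\begin{equation}\label{jeffrey}
\lambda\frac{P\psi P}{\tr(\psi P)}+(1-\lambda)\frac{P^\perp\psi P^\perp}{\tr(\psi P^\perp)}
\end{equation}
minimises $D(\cdot,\psi)$ over $\{\omega\in\Q_P\mid\tr(\omega P)=\lambda\}$.
\end{definition}

The distance $D_0$ has this property \cite{K,HKK}. The constraint $\omega\in\Q_P$ is stated in \cite{HKK} and used in the proof in \cite{K}. It cannot be omitted, since otherwise $\psi$ itself is a competitor for $\lambda=\tr(\psi P)$.

\begin{theorem}\label{jeffreythm}
If an admissible distance $D$ yields the yes/no quantum Jeffrey's rule, then $D=\kappa D_0$ on the pairs of states with $0<\psi<2\omega$, for some $\kappa\geq0$.
\end{theorem}

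\begin{proof}
The case $\lambda=\tr(\psi P)=\frac12$ is $(\mathrm L_2)$. So $L=H_\mu$ on $\Omega$, by the proof of Theorem \ref{main}. Fix $\frac12<a_0<1<b_0$. For $(a,b)$ in the rectangle $J:=(a_0,1)\times(1,b_0)$ and $0\leq\varepsilon<2a_0-1$, put
\begin{equation}
\psi_\varepsilon:=\begin{pmatrix}1&\varepsilon\\\varepsilon&1\end{pmatrix},\qquad\varphi_\varepsilon(a,b):=L(\diag(a,b),\psi_\varepsilon).
\end{equation}
These pairs lie in $\Omega_2$. We have $\varphi_0(a,b)=\phi(a)+\phi(b)$, where $\phi:=L(\cdot,1)$.

Choose $x,y>0$ with $(1+x)(1-a)=(1+y)(b-1)$. The matrices $\psi_\varepsilon\oplus\diag(x,y)$ and $\diag(a,b,xa,yb)$ then have the same trace. After normalisation, the second is the state \eqref{jeffrey} for the first, with $P=\diag(1,0,1,0)$ and a suitable $\lambda$. Comparing it with $\diag(a+\delta,b+\delta',xa-\delta,yb-\delta')$, we see that
\begin{equation}
\varphi_\varepsilon(a+\delta,b+\delta')+x\phi(a-\delta/x)+y\phi(b-\delta'/y)
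\end{equation}
has a local minimum at $\delta=\delta'=0$. Hence the gradients of $\varphi_\varepsilon$ and $\varphi_0$ agree almost everywhere on $J$. Both functions are locally Lipschitz, so $\varphi_\varepsilon-\varphi_0$ is constant on $J$.

Let $\check\mu$ be the image of $\mu$ under $\gamma\mapsto s=1/\gamma$. The trace norm of a hermitian $2\times2$ matrix is the larger of the modulus of its trace and the gap between its eigenvalues. Thus $\varphi_\varepsilon(a,b)-\varphi_0(a,b)$ equals
\begin{equation}
\frac12\int\left(\max\left\{|2s-a-b|,\sqrt{(b-a)^2+4s^2\varepsilon^2}\right\}-\max\{|2s-a-b|,\,b-a\}\right)\check\mu(\dd s).
\end{equation}
The integrand lies between $0$ and $2s^2\varepsilon^2/(b-a)$. It vanishes unless $(1-a/s)(1-b/s)<\varepsilon^2$, a condition that defines neighbourhoods shrinking to $[a,b]$. By dominated convergence,
\begin{equation}
\lim_{\varepsilon\to0}\frac{\varphi_\varepsilon(a,b)-\varphi_0(a,b)}{\varepsilon^2}=\frac1{b-a}\int_{[a,b]}s^2\,\check\mu(\dd s).
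\end{equation}
Since $a_0$ and $b_0$ were arbitrary, the right hand side is one constant $\kappa$ for all $\frac12<a<1<b$. So $s^2\check\mu(\dd s)=\kappa\,\dd s$, which means $\mu(\dd\gamma)=\kappa\,\dd\gamma$. Remark \ref{frenkel} completes the proof.
\end{proof}

\begin{theorem}\label{symmetric}
Let $D$ be admissible and satisfy the equivalent conditions of Theorem \ref{main}. If $D(\omega,\psi)=D(\psi,\omega)$ for all states, then $D(\omega,\psi)=\kappa\n{\psi-\omega}_1$ on the pairs of states with $0<\psi<2\omega$, for some $\kappa\geq0$.
\end{theorem}

\begin{proof}
By Remark \ref{twopoint}, $f(r)-rf(1/r)$ is affine on $(\frac12,2)$. The second derivative of $f$ is $\mu/r$. That of $rf(1/r)=\int h_\gamma(r,1)\mu(\dd\gamma)$ is the image $\check\mu$ of $\mu$ under inversion. So $\check\mu=\mu/r$ on $(1,2)$. With $\tau(t):=t/(1+t)$, this says that $\nu(\tau(S))=\int_S(1+t)^{-1}\nu(\dd t)$ for all Borel sets $S\subseteq(0,1)$. Since $\tau^m(t)=t/(1+mt)$, iteration gives
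\begin{equation}
\nu(\tau^m(S))=\int_S\frac{\nu(\dd t)}{1+mt}\geq\frac{\nu(S)}{1+m}.
\end{equation}
For $S=[\frac12,1)$ the sets $\tau^m(S)$, $m\geq1$, form a partition of $(0,\frac12)$, which has finite measure. Divergence of the harmonic series forces $\nu(S)=0$, and then $\nu(\tau^m(S))=0$ for all $m$. Thus $\nu$ is concentrated at $0$, and $k_0(\omega,\psi)=\n{\psi-\omega}_1$.
\end{proof}

\begin{remark}
It follows that neither the squared Bures distance nor $D_{1/2}(\omega,\psi)=4-4\tr(\omega^{1/2}\psi^{1/2})$ yields the yes/no L\"uders rule. For $D_{1/2}$ this disagrees with a proposition in \cite[Section 5]{K}, so we add a direct check. On $\Q_P$ we have $\tr(\omega^{1/2}\psi^{1/2})=\tr(\omega^{1/2}E_P(\psi^{1/2}))$. By the Cauchy--Schwarz inequality, the minimiser is proportional to $(E_P(\psi^{1/2}))^2$. For a nearly pure qubit state with diagonal $(p,1-p)$ and $P=\diag(1,0)$, this is nearly proportional to $\diag(p^2,(1-p)^2)$. Herbut's theorem, which is invoked there, concerns the Hilbert--Schmidt distance between the states themselves, not between their square roots.
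\end{remark}

\section{Discussion}

For commuting states, every Csisz\'ar--Morimoto distance leads to Jeffrey's rule. For admissible quantum distances, on the range $0<\psi<2\omega$, the freedom is reduced in two steps. The yes/no L\"uders rule fixes the noncommutative extension completely, while on the classical generator it imposes only the reflection symmetry of $rf''$. A third outcome, or the freedom to prescribe the probabilities of the two outcomes, fixes the generator as well, up to scale.

This clarifies the role of the triangle equality in \cite{K}. If $\nu$ has full support and is not a multiple of Lebesgue measure, then $K_\nu$ selects the L\"uders state uniquely for every yes/no measurement on an invertible state. It nevertheless fails to do so for some measurement with three outcomes, although the weak L\"uders rule for such a measurement is a composition of two commuting yes/no rules. So the second stage of the derivation uses a property of $D_0$ that does not follow from the minimisation established in the first.

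The classification is finite dimensional. Of its two directions, only Proposition \ref{sufficiency} has been proved here for general $W^*$-algebras. The direct sum property is used to obtain convexity and to separate the blocks in Lemma \ref{lagrange}, and we have not classified the monotone distances that lack it.

\end{document}
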